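\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\kl}{\mathsf{kl}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ber}{\mathrm{Bernoulli}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\hmu}{\hat\mu}
\newcommand{\dmu}{\dot\mu}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Regret Bound for\\ Kullback-Leibler Maillard Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kullback-Leibler Maillard sampling (KL-MS) is a randomized algorithm for $K$-armed bandits with rewards in $[0,1]$. Qin, Jun and Zhang~\cite{qin23} proved a finite-time regret bound that yields its asymptotic optimality for Bernoulli rewards, its sub-UCB property, and a worst-case regret of $O(\sqrt{\mu^*(1-\mu^*)KT\ln K}+K\ln T)$ over $T$ rounds, where $\mu^*$ is the largest mean reward. We give a short proof of their bound. The one difficult term counts the pulls made while the best arm is underestimated. We reduce it to the Bernoulli case by Jensen's inequality and then sum it using Stirling's formula and a geometric series. No truncation, peeling or maximal inequality is needed. The result is also slightly stronger: the lower-order term loses its logarithmic factor, and its constant drops from $392$ to $6$.
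\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, each of $K\ge2$ arms has an unknown reward distribution $\nu_a$ on $[0,1]$ with mean $\mu_a$. We label the arms so that $\mu_1=\mu^*$ is the largest mean. In round $t$ the learner draws an arm $I_t$ from a distribution $p_t$ determined by the past, and observes a fresh sample from $\nu_{I_t}$. Its regret after $T$ rounds is $\Reg(T)=\EE\sum_{t=1}^T(\mu_1-\mu_{I_t})$.

KL-MS~\cite{qin23} is the Bernoulli form of the Minimum Empirical Divergence rule~\cite{honda11} and of Maillard sampling~\cite{maillard11,bian22}. Its action probabilities are explicit, which is convenient for offline evaluation, and its regret guarantees all come from one inequality~\cite[Theorem~1]{qin23}. Most of the proof of that inequality concerns the rounds in which every empirical mean lies below a level $m=\mu_1-\eps$. A standard argument bounds the expected number of pulls of a suboptimal arm in those rounds, the \emph{underestimation term}, by the series
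\begin{equation}\label{eq:series}
\sum_{k\ge1}\EE\Big[\one{\hmu_{(k),1}<m}\,\exp\big(k\,\kl(\hmu_{(k),1},m)\big)\Big].
\end{equation}
Here $\hmu_{(k),1}$ is the average of the first $k$ rewards of arm $1$, and $\kl$ is the binary Kullback-Leibler divergence.

In \cite[Appendix~D.3]{qin23}, the series is estimated by integrating the Chernoff bound, through a chain of double integrals. This costs a logarithm that is too large for the $\sqrt{\ln K}$ worst-case rate. A second estimate of the underestimation term is therefore proved, by splitting the range of $k$ and truncating on a time-uniform confidence event, which is controlled by peeling and a maximal inequality. The theorem takes the smaller of the two estimates. Can one direct calculation replace both?

\paragraph{Our contributions.} We show that it can, because the logarithm is not present in the series itself.
\begin{itemize}\itemsep0em
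\item We bound \eqref{eq:series} by $4A$, where $A=(\mu_1(1-\mu_1)+\eps)/\eps^2$ (Lemma~\ref{lem:series}; see Table~\ref{tab:comparison}). For Bernoulli rewards, \eqref{eq:series} is an explicit double sum over the sample size and the number of successes. After Stirling's bound is applied, the sum over the sample size is geometric.
\item We deduce the main theorem of \cite{qin23} for all reward distributions on $[0,1]$ and all values of its parameters, with a smaller lower-order term (Theorem~\ref{thm:main}). The only outside results used are Jensen's inequality, the fixed-sample Chernoff bound and Stirling's formula.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Analysis & Underestimation term & Method\\
\midrule
Honda~\cite{honda19} & $A^2\big(1+\ln\frac1{1-\mu_1}\big)$ & tail integration\\[2pt]
Qin et al.~\cite{qin23}, first estimate & $A\ln(A\vee e^2)$ & tail integration, double integrals\\[2pt]
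Qin et al.~\cite{qin23}, second estimate & $A\ln(\frac TA\vee e^2)$ & the above, truncation, peeling\\[2pt]
This paper & $A$ & Jensen, Stirling, geometric series\\
\bottomrule
\end{tabular}
\caption{Bounds for rewards in $[0,1]$ and $\eps\le\mu_1/2$, up to numerical constants. The proof in \cite{qin23} needs both of its estimates. The first row is a bound on \eqref{eq:series} obtained in an analysis of KL-UCB.}
\label{tab:comparison}
\end{table}

\section{Preliminaries}\label{sec:prelims}

Put $\Delta_a=\mu_1-\mu_a$ and $\dmu_1=\mu_1(1-\mu_1)$. After $t$ rounds, arm $a$ has been pulled $N_{t,a}$ times and has empirical mean $\hmu_{t,a}$; we set $\hmu_{t,\max}=\max_a\hmu_{t,a}$. As usual~\cite{lattimore20}, each arm $a$ reads its rewards in order from its own infinite i.i.d.\ sequence, and $\hmu_{(k),a}$ denotes the average of the first $k$ entries. The symbols $\vee$ and $\wedge$ stand for maximum and minimum, and $\lesssim$ hides a numerical constant. We need three standard facts.

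\paragraph{The binary divergence.} For $x,y\in[0,1]$, with the usual conventions at the endpoints,
\[
\kl(x,y):=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}=\int_x^y\frac{r-x}{r(1-r)}\,dr ,
\]
as one checks by differentiating in $y$. The integral shows that
\begin{align}
\kl(x',y')&\ge\kl(x,y) &&\text{if } x'\le x\le y\le y', \label{eq:mono}\\
\kl(x,y)&\ge\frac{(x-y)^2}{2V} &&\text{if } V>0 \text{ and } r(1-r)\le V \text{ for all $r$ between $x$ and $y$}. \label{eq:pinsker}
\end{align}

\paragraph{The Chernoff bound \cite[Theorem~1]{hoeffding63}.} Let $\bar X_k$ be the average of $k$ i.i.d.\ variables in $[0,1]$ with mean $\mu$, and let $x\in(0,1)$. Then $\PP(\bar X_k>x)\le e^{-k\,\kl(x,\mu)}$ if $x>\mu$, and $\PP(\bar X_k<x)\le e^{-k\,\kl(x,\mu)}$ if $x<\mu$. Since $\sum_{k\ge1}e^{-kz}\le1/z$, we obtain
\begin{equation}\label{eq:chernoff}
\sum_{k\ge1}\PP(\bar X_k>x)\le\frac1{\kl(x,\mu)}\quad(x>\mu),
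\qquad
\sum_{k\ge1}\PP(\bar X_k<x)\le\frac1{\kl(x,\mu)}\quad(x<\mu).
\end{equation}
If $\mu\in\{0,1\}$, both sides are zero.

\paragraph{Stirling's formula \cite{robbins55}.} For $n\ge1$ we have $n!=\sqrt{2\pi n}\,(n/e)^ne^{r_n}$ with $\frac1{12n+1}<r_n<\frac1{12n}$. In particular $r_n$ is positive and decreasing, so for integers $0<j<k$,
\begin{equation}\label{eq:stirling}
\binom kj\Big(\frac jk\Big)^{j}\Big(1-\frac jk\Big)^{k-j}
=\frac{e^{r_k-r_j-r_{k-j}}}{\sqrt{2\pi j(1-j/k)}}
\le\frac1{\sqrt{2\pi j(1-j/k)}} .
\end{equation}

\section{Related Work}

\paragraph{Analyses of Maillard sampling.} The sampling rule goes back to Honda and Takemura~\cite{honda11} and Maillard~\cite{maillard11}. Bian and Jun~\cite{bian22} analyzed its sub-Gaussian version. Their bound on the underestimation term also carries a logarithm, which led them to modify the algorithm. Qin, Jun and Zhang~\cite{qin23}, the closest work to ours, instead added the truncation argument described above, building on \cite{menard17,jin22}. Their later paper~\cite{qin25} treats exponential families, and its main bound is again a minimum of two estimates. Baudry, Suzuki and Honda~\cite{baudry23} give a general analysis of such policies, aimed mainly at instance-dependent bounds. We know of no published proof of \cite[Theorem~1]{qin23} other than the original one.

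\paragraph{The underestimation term.} Our reduction of the regret to \eqref{eq:series}, in Section~\ref{sec:pulls}, is a condensed form of the one in \cite{bian22,qin23}, and we claim no novelty for it. Its main device, charging pulls of a suboptimal arm to pulls of the best arm, was used by Agrawal and Goyal~\cite{agrawal13} for Thompson sampling. They also expand the resulting expectation over binomial outcomes and sum likelihood ratios geometrically, for each fixed sample size. The series \eqref{eq:series} appears as well in Honda's analysis of KL-UCB~\cite{honda19}. His estimate of it is short, but it is quadratic in $A$ and does not give the theorem considered here.

\paragraph{Exponential moments of the empirical divergence.} In PAC-Bayesian theory, Maurer~\cite{maurer04} proved that $\EE\,e^{k\,\kl(\bar X_k,\mu)}\le2\sqrt k$ for $k\ge8$. He passes to Bernoulli variables by convexity, expands the expectation, and applies Stirling's formula. We borrow these steps from him. His inequality itself, combined with $\kl(x,m)\le\kl(x,\mu)-\kl(m,\mu)$ for $x\le m\le\mu$, bounds \eqref{eq:series} only by $O(A^{3/2})$. What we add is to apply his steps to the one-sided divergence from $m$, and then to sum over the sample size before summing over the number of successes.

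\section{Main Result}

\paragraph{The algorithm.} KL-MS pulls arm $t$ in round $t$ for $t\le K$. In each later round it pulls arm $a$ with probability
\begin{equation}\label{eq:rule}
p_{t,a}=\frac1{M_t}\exp\big(-N_{t-1,a}\,\kl(\hmu_{t-1,a},\hmu_{t-1,\max})\big),
\end{equation}
where $M_t$ makes the probabilities sum to one. Each exponential is at most $1$, with equality for an empirically best arm. Hence $p_{t,a}\le1/M_t$ and $M_t\ge1$.

\subsection{Main Regret Theorem}

\begin{theorem}\label{thm:main}
Let the reward distributions be supported on $[0,1]$, and let $T\ge1$, $\Delta\ge0$ and $c\in(0,\frac14]$. Write $D_a=\kl(\mu_a+c\Delta_a,\mu_1-c\Delta_a)$. Then KL-MS satisfies
\begin{equation}\label{eq:main}
\Reg(T)\le T\Delta+\sum_{a:\Delta_a>\Delta}\frac{\Delta_a\ln(TD_a\vee1)}{D_a}
+6\sum_{a:\Delta_a>\Delta}\frac{\dmu_1+\Delta_a}{c^2\Delta_a}.
\end{equation}
\end{theorem}

Under the same hypotheses, \cite[Theorem~1]{qin23} bounds $\Reg(T)$ by
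\[
T\Delta+\sum_{a:\Delta_a>\Delta}\frac{\Delta_a\ln(TD_a\vee e^2)}{D_a}
+392\sum_{a:\Delta_a>\Delta}\frac{\dmu_1+\Delta_a}{c^2\Delta_a}
\ln\bigg(\Big(\frac{\dmu_1+\Delta_a}{c^2\Delta_a^2}\wedge\frac{c^2T\Delta_a^2}{\dmu_1+\Delta_a}\Big)\vee e^2\bigg).
\]
The last logarithm is at least $2$, so \eqref{eq:main} implies this bound term by term. The three consequences drawn in \cite{qin23} follow too. We state them for rewards in $[0,1]$ and $T\ge2$, and include their routine derivations in the appendix.

\begin{theorem}[Sub-UCB]\label{thm:subucb}
KL-MS satisfies $\Reg(T)\lesssim\sum_{a:\Delta_a>0}\frac{\ln T}{\Delta_a}$.
\end{theorem}

\begin{theorem}[Adaptive worst-case regret]\label{thm:worst}
KL-MS satisfies $\Reg(T)\lesssim\sqrt{\dmu_1KT\ln K}+K\ln T$.
\end{theorem}

\begin{theorem}[Asymptotic regret]\label{thm:asymp}
KL-MS satisfies $\limsup_{T\to\infty}\frac{\Reg(T)}{\ln T}\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{\kl(\mu_a,\mu_1)}$.
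\end{theorem}

For Bernoulli rewards, the last bound matches the lower bound of Lai and Robbins~\cite{lai85}.

\section{Proof of Theorem~\ref{thm:main}}

The proof consists of two lemmas. The first bounds the number of pulls of one arm.

\begin{lemma}\label{lem:pulls}
Let $a$ be a suboptimal arm and let $0<\eps\le\Delta_a/4$. With $D=\kl(\mu_a+\eps,\mu_1-\eps)$ and $V=\dmu_1+\Delta_a$,
\[
\EE[N_{T,a}]\le\frac{\ln(TD\vee1)}{D}+\frac{6V}{\eps^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In $\Reg(T)=\sum_a\Delta_a\EE[N_{T,a}]$, the arms with $\Delta_a\le\Delta$ contribute at most $T\Delta$ in total. Apply Lemma~\ref{lem:pulls} with $\eps=c\Delta_a$ to each of the others.
\end{proof}

Lemma~\ref{lem:pulls} rests on the following bound on the series \eqref{eq:series}, which does not involve the algorithm.

\begin{lemma}\label{lem:series}
Let $X_1,X_2,\dots$ be i.i.d.\ in $[0,1]$ with mean $\mu$, and let $\bar X_k$ be the average of the first $k$. Let $0<\eps<\mu$ and $m=\mu-\eps$, and suppose that $r(1-r)\le V$ for all $r\in[m,\mu]$. Define $W_k(x)=\one{x<m}\,e^{k\,\kl(x,m)}$. Then
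\[
\sum_{k\ge1}\EE\big[W_k(\bar X_k)\big]\le\frac{3V}{\eps^2}+\frac1\eps .
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:pulls}}\label{sec:pulls}

Let $m=\mu_1-\eps$. Since $0<\mu_a+\eps<m<1$, we have $0<D<\infty$. Put $u=\ln(TD\vee1)/D$. The map $r\mapsto r(1-r)$ is $1$-Lipschitz on $[0,1]$, so it is at most $V$ on $[\mu_a,\mu_1]$. Thus \eqref{eq:pinsker} applies throughout that interval, and Lemma~\ref{lem:series} applies to the rewards of arm $1$.

We claim that in every round $t>K$,
\begin{equation}\label{eq:round}
p_{t,a}\le\frac1{TD}
+p_{t,a}\one{N_{t-1,a}<u}
+p_{t,a}\one{\hmu_{t-1,a}>\mu_a+\eps}
+p_{t,1}W_{N_{t-1,1}}(\hmu_{t-1,1}).
\end{equation}
This is trivial unless both displayed indicators vanish, so assume that they do. If $\hmu_{t-1,\max}\ge m$, then \eqref{eq:rule} and \eqref{eq:mono} give $p_{t,a}\le e^{-uD}\le1/(TD)$. Otherwise $\hmu_{t-1,1}\le\hmu_{t-1,\max}<m$, and they give
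\[
p_{t,a}\le\frac1{M_t}=p_{t,1}\exp\big(N_{t-1,1}\,\kl(\hmu_{t-1,1},\hmu_{t-1,\max})\big)\le p_{t,1}W_{N_{t-1,1}}(\hmu_{t-1,1}).
\]
This proves \eqref{eq:round}.

Distinct pulls of an arm $i$ occur at distinct values of $N_{t-1,i}$. So for every measurable $f\ge0$,
\[
\EE\sum_{t=K+1}^Tp_{t,i}\,f(N_{t-1,i},\hmu_{t-1,i})
=\EE\sum_{t=K+1}^T\one{I_t=i}\,f(N_{t-1,i},\hmu_{t-1,i})
\le\sum_{k\ge1}\EE f(k,\hmu_{(k),i}).
\]
Sum \eqref{eq:round} over $t$, apply this to its last three terms, and add the initial pull of arm $a$:
\begin{align*}
\EE[N_{T,a}]
&\le1+\frac1D+u+\sum_{k\ge1}\PP(\hmu_{(k),a}>\mu_a+\eps)+\sum_{k\ge1}\EE\big[W_k(\hmu_{(k),1})\big]\\
&\le1+\frac{V}{2\eps^2}+u+\frac{2V}{\eps^2}+\Big(\frac{3V}{\eps^2}+\frac1\eps\Big).
\end{align*}
Here $1/D$ is bounded by \eqref{eq:pinsker} and $\Delta_a-2\eps\ge2\eps$, the first sum by \eqref{eq:chernoff} and \eqref{eq:pinsker}, and the second sum by Lemma~\ref{lem:series}. Finally, $4\eps\le\Delta_a\le V$ gives $1\le1/\eps\le V/(4\eps^2)$, so the total is at most $u+6V/\eps^2$. \qed

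\subsection{Proof of Lemma~\ref{lem:series}}

If $\mu=1$, then $\bar X_k=1$ almost surely and the series is zero. Assume $\mu<1$, and put
\[
d=\kl(m,\mu),\qquad \rho=\frac{1-\mu}{1-m}\in(0,1).
\]
By \eqref{eq:pinsker}, $d\ge\eps^2/(2V)$.

\paragraph{Step 1: reduction to Bernoulli variables.} We have
\[
W_k(x)=\one{x<m}+G_k(x),\qquad\text{where } G_k(x)=e^{k\,\kl(x\wedge m,\,m)}-1 .
\]
The function $G_k$ is convex on $[0,1]$, because $x\wedge m$ is concave and $\kl(\cdot,m)$ is convex and decreasing on $[0,m]$. Given the $X_i$, draw $Y_i\sim\Ber(X_i)$ independently. Then the $Y_i$ are i.i.d.\ $\Ber(\mu)$, and their average $\bar Y_k$ has conditional mean $\bar X_k$. Jensen's inequality gives $\EE\,G_k(\bar X_k)\le\EE\,G_k(\bar Y_k)\le\EE\,W_k(\bar Y_k)$. By \eqref{eq:chernoff}, the indicators contribute at most $1/d\le2V/\eps^2$ to the series. It therefore remains to prove that
\begin{equation}\label{eq:bernoulli}
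\sum_{k\ge1}\EE\,W_k(\bar Y_k)\le\frac1\eps+\frac V{\eps^2}.
\end{equation}

\paragraph{Step 2: binomial expansion.} Let $b_0=1$, and $b_j=1/\sqrt{2\pi j(1-m)}$ for $j\ge1$. Summing over the values $j$ of the binomial variable $k\bar Y_k$, with $0^0=1$, we get
\[
\EE\,W_k(\bar Y_k)
=\sum_{0\le j<km}\binom kj\mu^j(1-\mu)^{k-j}\,\frac{(j/k)^j(1-j/k)^{k-j}}{m^j(1-m)^{k-j}}
\le\sum_{0\le j<km}b_j\Big(\frac\mu m\Big)^j\rho^{k-j}.
\]
The inequality uses \eqref{eq:stirling} and $1-j/k>1-m$.

\paragraph{Step 3: summing over $k$ first.} The coefficient $b_j$ does not depend on $k$. For fixed $j$, the rest is a geometric series:
\[
\sum_{k>j/m}\Big(\frac\mu m\Big)^j\rho^{k-j}
\le\Big(\frac\mu m\Big)^j\,\frac{\rho^{\,j(1-m)/m}}{1-\rho}
=\frac{1-m}{\eps}\,e^{-jd/m},
\]
where we used $e^{-d}=(\mu/m)^m\rho^{1-m}$ and $1-\rho=\eps/(1-m)$. Moreover,
\[
\sum_{j\ge1}\frac{e^{-jd/m}}{\sqrt j}\le\int_0^\infty\frac{e^{-xd/m}}{\sqrt x}\,dx=\sqrt{\frac{\pi m}{d}} .
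\]
All terms are nonnegative, so we may exchange the sums over $k$ and $j$ to obtain
\[
\sum_{k\ge1}\EE\,W_k(\bar Y_k)
\le\frac{1-m}{\eps}\sum_{j\ge0}b_j\,e^{-jd/m}
\le\frac{1-m}{\eps}+\frac1\eps\sqrt{\frac{m(1-m)}{2d}} .
\]
Since $m(1-m)\le V$ and $2d\ge\eps^2/V$, this proves \eqref{eq:bernoulli}. \qed

\begin{remark}
The variables $Y_i$ occur only in the analysis. The algorithm runs on the original rewards, which are never binarized.
\end{remark}

\begin{remark}
Integrating the Chernoff bound, as in \cite{qin23}, bounds the $k$-th term of \eqref{eq:series} by $O(1+A/k)\,e^{-kd}$. The harmonic sum is the source of the factor $\ln A$. The Chernoff bound omits the square-root prefactor of the binomial probabilities, while \eqref{eq:stirling} retains it. This is why no logarithm appears above and no second estimate is needed.
\end{remark}

\section{Conclusion}

The regret bound for KL-MS follows from the one-round inequality \eqref{eq:round} and the summation of one series. In particular, the expected number of pulls of a suboptimal arm while all empirical means lie below $\mu_1-\eps$ is $O((\dmu_1+\eps)/\eps^2)$, whatever the horizon. The factor $\sqrt{\ln K}$ in Theorem~\ref{thm:worst} now comes only from the leading logarithmic term of \eqref{eq:main}.

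The proof uses the fact that, among distributions on $[0,1]$ with a given mean, the Bernoulli distribution maximizes the expectation of every convex function. It would be interesting to know for which of the exponential families in \cite{qin25} a similarly direct summation is possible.

\appendix

\section{Proofs of the Sub-UCB and Worst-case Bounds}

The deductions in the appendices follow \cite{qin23} and play no part in the proof of Theorem~\ref{thm:main}.

For $b>0$ and $p\in\{1,2\}$, the function $x\mapsto\ln(bx^p\vee e^2)/x$ decreases on $(0,\infty)$. Indeed, it equals $2/x$ while $bx^p\le e^2$, and afterwards its derivative is $(p-\ln(bx^p))/x^2<0$. Take $c=\frac14$ in Theorem~\ref{thm:main} and write $V_a=\dmu_1+\Delta_a$. By \eqref{eq:pinsker}, $D_a\ge\Delta_a^2/(8V_a)$. The case $p=1$ of the monotonicity now gives
\begin{equation}\label{eq:coarse}
\Reg(T)\le T\Delta+56\sum_{a:\Delta_a>\Delta}\frac{V_a}{\Delta_a}\ln\Big(\frac{T\Delta_a^2}{V_a}\vee e^2\Big).
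\end{equation}
The constant is $8+96/2$, because the logarithm is at least $2$.

\begin{proof}[Proof of Theorem~\ref{thm:subucb}]
Take $\Delta=0$ in \eqref{eq:coarse} and use $\Delta_a^2\le V_a\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
If $\dmu_1=0$, then \eqref{eq:coarse} with $\Delta=0$ gives $\Reg(T)\le56K\ln(T\vee e^2)$. Otherwise take $\Delta=\sqrt{\dmu_1K\ln(K)/T}$. We have $V_a/\Delta_a=1+\dmu_1/\Delta_a$ and $V_a\ge\Delta_a^2\vee\dmu_1$. Hence each summand in \eqref{eq:coarse} is at most
\[
\ln(T\vee e^2)+\frac{\dmu_1}{\Delta_a}\ln\Big(\frac{T\Delta_a^2}{\dmu_1}\vee e^2\Big)
\le\ln(T\vee e^2)+\frac{\dmu_1}{\Delta}\ln\big((K\ln K)\vee e^2\big)
\lesssim\ln T+\sqrt{\frac{\dmu_1T\ln K}{K}},
\]
where the first inequality is the case $p=2$ of the monotonicity. There are at most $K$ summands, and $T\Delta=\sqrt{\dmu_1KT\ln K}$.
\end{proof}

\section{Proof of the Asymptotic Bound}

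\begin{proof}[Proof of Theorem~\ref{thm:asymp}]
Fix $c$ and take $\Delta=0$ in \eqref{eq:main}. The last sum does not depend on $T$, so
\[
\limsup_{T\to\infty}\frac{\Reg(T)}{\ln T}\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{D_a}.
\]
As $c\downarrow0$, $D_a$ increases to $\kl(\mu_a,\mu_1)\in(0,\infty]$, by monotone convergence in the integral formula for $\kl$.
\end{proof}

\end{document}
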